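# RAMBLE: Listing the Maximal Frequent Itemsets of Any Fixed Range of Support Thresholds with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Unless P = NP, the maximal frequent itemsets of a database cannot be listed in time polynomial in the size of the input and the output. We show that this barrier disappears when the single support threshold is replaced by a range. For any fixed rationals $0<\alpha<\beta<1$, the itemsets that are maximal frequent at some threshold in $[\alpha,\beta]$ can be listed exactly, on every database, with polynomial delay.

On $N$ transactions over $m$ items, our deterministic algorithm, RAMBLE, takes $O(Nm^{\kappa})$ preprocessing time, where $\kappa=\lceil(1-\beta)/(\beta-\alpha)\rceil$, and then $O(m^2N^2)$ time per itemset. Whenever $\kappa\ge2$, the exponent $\kappa$ is optimal under the Strong Exponential Time Hypothesis. A variant with about twice the exponent uses polynomial space.

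We also combine RAMBLE with sampling. For fixed support $\theta$ and tolerance $\epsilon$, and conditioned on the likely event that the sample is accurate, it finds an $\epsilon$-close solution in expected time that is polynomial in $m$, independent of $N$, and linear in the average number of maximal frequent itemsets over the thresholds in $[(1-\epsilon)\theta,\theta]$.

# Chapter 1. Introduction

A frequent pattern with forty items has about a trillion subsets, all of them frequent. On dense data, miners therefore report only the *maximal* frequent itemsets, which determine the rest [4]. One would like the cost of mining to shrink along with the report. This paper gives a form of the problem in which it provably does.

## 1.1 Maximal Frequent Itemset Mining

A listing algorithm is *output-polynomial* if its running time is polynomial in the combined size of its input and output. It has *polynomial delay* if the time before the first output, between outputs, and after the last output is polynomial in the input size alone.

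All frequent itemsets can be listed in output-polynomial time [1], and so can all closed frequent itemsets [5, 21]. Both families can be exponentially larger than the family of maximal ones. For the maximal ones, Boros, Gurvich, Khachiyan and Makino [5] proved that it is NP-complete to decide whether a partial list can be extended. This excludes output-polynomial algorithms unless P = NP. Later work relates the problem to other pattern languages [17] and transfers its hardness to trees of small height [15].

The standard guarantees accordingly charge the running time to a different family. One choice is the closed frequent itemsets. Another, used by Dualize and Advance [11], includes the minimal infrequent itemsets, known as the *negative border*. This too can be exponentially larger than the answer.

## 1.2 Sampling and Tolerance

Work on sampling already treats the threshold as imprecise. An *$\epsilon$-close solution* [9] must contain every itemset of frequency at least $\theta$ and none of frequency below $(1-\epsilon)\theta$. It must also report frequencies within a factor $1\pm\epsilon$. Samples whose size is independent of the number of transactions suffice for this [9, 18].

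Our starting point is the VISTA report of Babu [3]. It asks what can be gained from knowing the *histogram* that gives the number of maximal frequent itemsets at each threshold, and it studies the effect on the sample size. A small sample, however, still has to be mined, and that step can take exponential time even when the histogram is low. We ask whether the part of the histogram inside the tolerance window bounds the *running time*. We use no result of [3].

## 1.3 Contributions

We study *range mining*: list every itemset that is maximal frequent at one or more thresholds of a given range, and nothing else.

1. For every fixed range $[\alpha,\beta]$ of positive width, range mining can be done with polynomial delay (Theorem 4.4). No assumption is made on the database. The width affects only an additive preprocessing term, and the rest of the time is linear in the number of itemsets listed.
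2. For every fixed rational range with $\kappa\ge2$, our exponent of $m$ is optimal under the Strong Exponential Time Hypothesis (SETH). If the range shrinks to a fixed point of $(0,1)$, however slowly, no output-polynomial algorithm exists under the Exponential Time Hypothesis (ETH) (Theorem 3.2).
3. For fixed ranges, polynomial delay and polynomial space can be obtained together (Theorem 5.3).
4. For fixed $\theta$ and $\epsilon$, the expected time to mine an accurate sample is linear in the average height of the *database's* histogram over the tolerance window (Theorem 6.2).

I know of no earlier output-polynomial algorithm for ranges bounded away from both ends of the support scale. The closest positive results list the closed itemsets above a threshold [5, 21], or those whose support falls sharply under every extension [6].

Several ingredients come from elsewhere. The $\delta$-free sets are due to Boulicaut, Bykowski and Rigotti [7]. Guessing the few elements of large marginal effect is standard in submodular optimization [19]. Proving reachability in a graph of solutions by a measure of progress follows proximity search [10]. Kobayashi, Kurita and Wasa [13] use such graphs to list solutions under a relaxed weight bound, whereas our listing is exact.

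The main new ingredient is Lemma 4.3. It shows that from the $\delta$-free sets one can reach the entire output without ever expanding a set that is not part of it.

## 1.4 Organization

Chapter 2 fixes notation, and Chapter 3 proves the lower bounds. Chapter 4 presents RAMBLE (RAnge Mining By Local Exchange). Chapter 5 reduces its space, Chapter 6 applies it to samples, and Chapter 7 concludes.

# Chapter 2. Problem Formulation

The database is a multiset of $N$ transactions, each a subset of $\mathcal I=\{1,\dots,m\}$. It is given as a 0/1 matrix, and time is measured on a word RAM. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.

The *support* $s(X)$ is the number of transactions containing $X$. The *drop* of item $x$ at $X$ is $d(x\mid X)=s(X)-s(X+x)$. It counts the transactions that contain $X$ but not $x$, so

$$X\subseteq Y\quad\Longrightarrow\quad d(x\mid Y)\le d(x\mid X).\tag{2.1}$$

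If $s(X)\ge1$, the *closure* $\mathrm{cl}(X)$ is the intersection of the transactions containing $X$. It has the same support as $X$. We call $X$ *closed* if $\mathrm{cl}(X)=X$, or equivalently if every item outside $X$ has positive drop. The closed sets are exactly the intersections of nonempty families of transactions.

**CLAIM 2.1.** *Let $X\subsetneq Y$ be closed. Some transaction $\tau$ contains $X$ but not $Y$. The set $Y\cap\tau$ is then closed, contains $X$, and has larger support than $Y$. If no closed set lies strictly between $X$ and $Y$, then $X=Y\cap\tau$, and $Y=\mathrm{cl}(X+x)$ for every $x\in Y\setminus X$.*

*Proof.* Without such a $\tau$ we would have $Y\subseteq\mathrm{cl}(X)=X$. The transaction $\tau$ contains $Y\cap\tau$ but not $Y$, which gives the inequality of supports. The last assertion follows from $X\subseteq Y\cap\tau\subsetneq Y$ and $X\subsetneq\mathrm{cl}(X+x)\subseteq Y$. ∎

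For an integer $1\le t\le N$, let $M_t$ be the family of inclusion-maximal itemsets of support at least $t$.

**Range Mining:** Given the database and integers $1\le a\le b\le N$, list without repetition the family

$$\mathcal M=M_a\cup M_{a+1}\cup\dots\cup M_b.$$

Let $K=|\mathcal M|$, and let $\mathcal B$ be the family of closed sets $X$ with $a\le s(X)<b$.

**CLAIM 2.2.** *Every member of $\mathcal M$ is closed, and all its proper supersets have support below $b$. Moreover, $\mathcal M=\mathcal B\cup M_b$.*

*Proof.* Let $X\in M_t$ with $a\le t\le b$. Its proper supersets have support below $t$, and $t\le\min(s(X),b)$. This proves the first sentence. It also shows that $X\in\mathcal B$ if $s(X)<b$, and $X\in M_b$ otherwise. Conversely, a closed set $X$ belongs to $M_{s(X)}$. ∎

Throughout, we put

$$\delta=b-a,\qquad k=1+\left\lfloor\frac{N-b}{\delta+1}\right\rfloor.$$

A *fixed range* $[\alpha,\beta]$ has rational constants $0<\alpha<\beta<1$ and stands for $a=\lceil\alpha N\rceil$, $b=\lceil\beta N\rceil$. Then $N-b\le(1-\beta)N$ and $\delta+1>(\beta-\alpha)N$. Hence

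$$k\le\kappa:=\left\lceil\frac{1-\beta}{\beta-\alpha}\right\rceil.\tag{2.2}$$

# Chapter 3. Limitations of Range Mining

We first explain why a closed itemset miner does not solve the problem. We then bound what any algorithm can achieve.

## 3.1 Searching from Above or Below

One could list all closed sets of support at least $a$ and filter them. One could also start from the transactions and list all closed sets of support below $b$. Both methods can fail on the same input.

Take disjoint item groups $A,B$ of size $p$. The transactions are $A-x$ for each $x\in A$, then $2p$ copies of $A$, and $(A\cup B)-y$ for each $y\in B$. Here $N=4p$, and for the range $[1/4,3/4]$ we have $\mathcal M=\{A\}$. Yet the $2^p-1$ proper subsets of $A$ are closed and have support above the range. The $2^p-2$ sets strictly between $A$ and $A\cup B$ are closed and have support below it.

## 3.2 A Reduction from Satisfiability

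We use the variable-splitting technique of Williams [22].

**LEMMA 3.1.** *Let $\varphi$ be a CNF formula with $v$ variables and $q$ clauses. Suppose that $2\le r\le v$, $q\le a\le b$, and*

$$N\ge b+(r-1)\delta+2rq.\tag{3.1}$$

*In time $mN(v+q)^{O(1)}$ one can build a database with $N$ transactions and $m\le r2^{\lceil v/r\rceil}$ items, partitioned into groups $\mathcal I_1,\dots,\mathcal I_r$, such that:*

- *if $\varphi$ is unsatisfiable, then $\mathcal M=\{\mathcal I\setminus\mathcal I_j:1\le j\le r\}$;*
- *if $\varphi$ is satisfiable, then some member of $\mathcal M$ meets every group.*

*Proof.* Split the variables into $r$ nearly equal blocks, and let $\mathcal I_j$ be the set of assignments to block $j$. Use the following transactions.

1. Take $a-q$ copies of $\mathcal I$.
2. For each $j$, take $\delta+q$ copies of $\mathcal I\setminus\mathcal I_j$.
3. For each clause $c$ and each $j$, take a transaction $\tau_{c,j}$. It holds the items of groups before $j$ that do not satisfy $c$, the items of group $j$ that satisfy $c$, and all items of groups after $j$.

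These are $b+(r-1)\delta+(2r-1)q\le N$ transactions. Add empty transactions until there are $N$.

Each set $\mathcal I\setminus\mathcal I_j$ has support at least $b$. An itemset with exactly one item per group is a full assignment. It lies in no transaction of the second kind, and it lies in $\tau_{c,j}$ exactly when $j$ is the first block satisfying $c$. Its support is therefore $a-q$ plus the number of satisfied clauses.

Thus an itemset of support at least $a$ that meets every group exists if and only if $\varphi$ is satisfiable. Every itemset that misses a group lies in some $\mathcal I\setminus\mathcal I_j$. Both assertions follow. ∎

## 3.3 Lower Bounds

We use two consequences of the hypotheses in [12]. Under ETH, there is a $\gamma>0$ such that CNF satisfiability cannot be decided in time $2^{\gamma v}(v+q)^{O(1)}$. Under SETH, this holds for every $\gamma<1$.

**THEOREM 3.2.**

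*(i) Let $[\alpha,\beta]$ be a fixed range with $\kappa\ge2$, and let $\eta>0$. Under SETH, range mining for $[\alpha,\beta]$ cannot be done in time $m^{\kappa-\eta}(N+K)^{O(1)}$.*

*(ii) Fix a rational $\alpha\in(0,1)$ and a nonnegative integer function $\delta(N)=o(N)$ computable in time polynomial in $N$. Under ETH, range mining with $a=\lceil\alpha N\rceil$ and $b=a+\delta(N)$ has no output-polynomial algorithm. If $\delta(N)\le N^{1-\eta}$ for a fixed $\eta>0$, the assumption $\mathrm P\ne\mathrm{NP}$ suffices.*

*Proof.* Run the supposed algorithm on the database of Lemma 3.1, allowing it its time bound for $K=r$. The formula is unsatisfiable exactly when the algorithm halts within that time with output $\{\mathcal I\setminus\mathcal I_j\}_j$. It remains to choose $r$ and $N$.

For (i), assume without loss of generality that $\eta\le1$, and take $r=\kappa$. Since $(\kappa-1)(\beta-\alpha)<1-\beta$, both (3.1) and $a\ge q$ hold for some $N=O(q)$. We decide satisfiability in time $2^{(1-\eta/\kappa)v}(v+q)^{O(1)}$, contradicting SETH.

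For (ii), suppose the running time is $O((m+N+K)^c)$ with $c\ge1$. For every fixed $r$, the conditions of the lemma hold for some $N=O(q)$, because $\delta(N)=o(N)$. We obtain time $2^{cv/r}(v+q)^{O(1)}$ for every $r$, contradicting ETH.

If $\delta(N)\le N^{1-\eta}$, take $r=v$ instead. Then $m=2v$, and the conditions hold for some $N$ polynomial in $v+q$. Satisfiability is decided in polynomial time. ∎

## 3.4 The Negative Border

Passing to a range does not help with minimal infrequent itemsets. Fix $[\alpha,\beta]$, and take a hypergraph on $\mathcal I$ with $e\ge1$ edges. Put $N=\lceil e/(1-\beta)\rceil$. Use the complements of the edges and $b-1$ copies of $\mathcal I$ as transactions, and pad with empty ones.

Every transversal has support $b-1$, and every other itemset has support at least $b$. The union of the negative borders over the range is therefore exactly the family of minimal transversals. Kobayashi, Kurita and Wasa [14] prove that, under ETH, minimal transversals cannot be listed in output-polynomial time.

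At one threshold, the negative border is the easier of the two, since it can be listed in incremental quasi-polynomial time [5]. The next chapter shows that over a fixed range, under ETH, the order is reversed.

# Chapter 4. The RAMBLE Algorithm

## 4.1 High Level Description

RAMBLE searches a directed graph whose vertices are exactly the members of $\mathcal M$, so each vertex it expands is paid for by an output.

Suppose the search stands at $Y$ and has yet to find $X$. Intersecting $Y$ with a suitable transaction that contains $X$ raises the support and loses no item of $X$. Repeating this keeps us in $\mathcal M$ until the support reaches $b$. At that moment we can afford to add any item of $X$ whose drop is at most $\delta$. Items with larger drops must be present from the start, but few of them are needed. The search is seeded with all possible choices for these few.

## 4.2 Algorithm

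An itemset $C$ is *$\delta$-free* if $d(x\mid C-x)>\delta$ for all $x\in C$. Let $\mathcal C$ be the family of $\delta$-free sets of support at least $b$. It contains $\emptyset$.

For $s(Z)\ge a$, define $\mathrm{ext}(Z)$ as follows. Set $t=\min(s(Z),b)$, scan the items in order, and add each one whose addition keeps the support at least $t$. The result contains $Z$ and belongs to $M_t\subseteq\mathcal M$. It is computed in time $O(mN)$. If $Z\in\mathcal M$, then $\mathrm{ext}(Z)=Z$. If $s(Z)<b$, then $\mathrm{ext}(Z)=\mathrm{cl}(Z)$.

To *reach* a set means to append it to a queue, unless it has been reached before.

```
input : database, thresholds a ≤ b
output: the members of M_a ∪ ... ∪ M_b

// Seeding Phase
for each δ-free set C with s(C) ≥ b:
    reach ext(C)
    for each item x with a ≤ s(C+x) < b:
        reach cl(C+x)

// Exchange Phase
while the queue is not empty:
    remove a set Y from the queue and output it
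    for each Z in {Y} ∪ {Y ∩ τ : τ a transaction}:
        reach ext(Z)
        for each item x with s(Z+x) ≥ a:
            reach ext(Z+x)
```

**Algorithm 1:** RAMBLE

Only members of $\mathcal M$ are reached, and each reached set is output once. We must bound the cost of seeding and show that nothing is missed.

## 4.3 Seeding Phase

**LEMMA 4.1.** *The family $\mathcal C$ is closed under taking subsets, and its members have at most $k-1$ items. In particular, $|\mathcal C|\le m^{k-1}+1$. It can be listed in time $O(mN|\mathcal C|)$.*

*Proof.* Closure under subsets follows from (2.1). Build $C\in\mathcal C$ one item at a time. By (2.1), each step lowers the support by at least $\delta+1$. Hence $|C|(\delta+1)\le N-b$, which gives $|C|\le k-1$.

List $\mathcal C$ by depth-first search from $\emptyset$, adding items in increasing order. At $C$, spend $O(mN)$ time to record for each transaction whether it contains $C$, misses exactly one item of $C$ (and which), or misses more. For any $x\notin C$, one $O(N)$ pass then gives $s(C+x)$ and all the drops needed to test whether $C+x\in\mathcal C$. ∎

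**LEMMA 4.2.** *Every itemset $X$ has a $\delta$-free subset $C$ with $d(x\mid C)\le\delta$ for all $x\in X$.*

*Proof.* Among the subsets of $X$ that minimize $s(C)+\delta|C|$, choose one of least size. Adding an item of $X$ cannot decrease the objective, so its drop is at most $\delta$. Removing an item $x\in C$ strictly increases the objective, so $d(x\mid C-x)>\delta$. ∎

We call such a subset a *core* of $X$.

## 4.4 Exchange Phase

**LEMMA 4.3.** *Every $X\in\mathcal M$ is reached.*

*Proof.* We first show that it suffices to reach a subset of $X$. Suppose $Y\subsetneq X$ is reached, and take $x\in X\setminus Y$. Then $s(Y+x)\ge s(X)\ge a$, and $s(Y+x)<b$ by Claim 2.2. So the algorithm reaches $\mathrm{ext}(Y+x)=\mathrm{cl}(Y+x)$. This set is larger than $Y$, and it lies in $X$ because $X$ is closed. By repetition, $X$ is reached.

Let $C$ be a core of $X$.

*Case 1: $s(C)<b$.* Since $s(\emptyset)=N\ge b$, there are $C'\subset C$ and $x\in C$ with $s(C')\ge b>s(C'+x)$. The set $C'$ is $\delta$-free, so it belongs to $\mathcal C$. Also $s(C'+x)\ge s(X)\ge a$. The seeding phase therefore reaches $\mathrm{cl}(C'+x)$, a subset of $X$.

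*Case 2: $s(C)\ge b$.* Now $C\in\mathcal C$, so at least one reached set contains $C$, namely $\mathrm{ext}(C)$. Among the reached sets containing $C$, choose $Y$ to maximize $|Y\cap X|$ and, subject to this, $s(Y)$. If $Y\subseteq X$ we are done, so assume otherwise.

We claim that one of the sets $Z$ examined when $Y$ is expanded satisfies

$$Z\cap X=Y\cap X\qquad\text{and}\qquad s(Z)\ge b.\tag{4.1}$$

If $s(Y)\ge b$, take $Z=Y$. Otherwise, since $X$ is closed and $Y\not\subseteq X$, some transaction $\tau$ contains $X$ but not $Y$. Take $Z=Y\cap\tau$. This set is closed, has the same intersection with $X$ as $Y$, and has $s(Z)>s(Y)\ge a$. If $s(Z)<b$, then $Z\in\mathcal B$, so $Z=\mathrm{ext}(Z)$ is reached. As $Z$ contains $C$, this contradicts the choice of $Y$. So (4.1) holds.

Suppose there is an item $x\in X\setminus Z$. Since $C\subseteq Z$, (2.1) gives

$$s(Z+x)=s(Z)-d(x\mid Z)\ge b-d(x\mid C)\ge b-\delta=a.$$

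Then $\mathrm{ext}(Z+x)$ is reached. It contains $C$ and shares more items with $X$ than $Y$ does, a contradiction.

Hence $X\subseteq Z$. Proper supersets of $X$ have support below $b$, so $X=Z$. Thus $X=\mathrm{ext}(Z)$ is reached. ∎

Lemmas 4.1 and 4.3 give the main result.

**THEOREM 4.4.** *For every database and all $1\le a\le b\le N$, RAMBLE lists $\mathcal M$ exactly. It takes preprocessing time $O(mN|\mathcal C|)=O(Nm^k)$ and then has delay $O(m^2N^2)$. For a fixed range $[\alpha,\beta]$, it therefore has polynomial delay and total time*

$$O\left(Nm^{\kappa}+m^2N^2K\right).$$

*Proof.* Identify a closed set with the $N$-bit vector of the transactions containing it. Keep the vectors of the reached sets in a trie, so that a lookup or insertion costs $O(N)$.

The vector of $\mathrm{cl}(C+x)$ is obtained from that of $C$ in time $O(N)$. We compute its items only when it leaves the queue. Seeding thus costs $O(mN)$ per member of $\mathcal C$.

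Each iteration of the while loop produces one output and evaluates $\mathrm{ext}$ at most $(N+1)(m+1)$ times. This gives the delay. The bound for fixed ranges follows from (2.2). ∎

For $\kappa\ge2$, the total time is $m^\kappa(N+K)^{O(1)}$, which matches Theorem 3.2(i).

## 4.5 Consequences

A listed set $X$ belongs to $M_t$ exactly when $s(X)\ge t$ and $s(X+x)<t$ for all $x\notin X$. One run therefore gives every $M_t$ in the range, and with them the histogram.

If $t$ is uniform on $\{a,\dots,b\}$, then $K\le(\delta+1)\mathbf E|M_t|$. For a threshold drawn at random from a fixed range, $M_t$ is thus found in time $O(Nm^\kappa+m^2N^3\,\mathbf E|M_t|)$. This bound involves the expected output size, not its size at the particular threshold drawn.

For a fixed range, we also obtain output-polynomial mining of closed itemsets under both a minimum and a maximum support.

**COROLLARY 4.5.** *RAMBLE runs in time $O(m^2N^3|\mathcal B|+m^{k+1}N^2)$.*

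*Proof.* It suffices to show that $|M_b|\le N|\mathcal B|+|\mathcal C|$. Let $X\in M_b$.

If $s(X+x)\ge a$ for some $x\notin X$, choose a minimal closed set $Y$ with $X\subsetneq Y\subseteq\mathrm{cl}(X+x)$. Then $Y\in\mathcal B$, and $X=Y\cap\tau$ for some transaction $\tau$ by Claim 2.1. There are at most $N|\mathcal B|$ such sets $X$.

Otherwise, let $C$ be a core of $X$. It belongs to $\mathcal C$. Every $x\notin X$ has $d(x\mid C)\ge d(x\mid X)>\delta$. Hence $X=\{x:d(x\mid C)\le\delta\}$ is determined by $C$. ∎

**Comment:** On sparse data, the seeding cost depends on the length $\Delta$ of the longest transaction. Each member of $\mathcal C$ lies in at least $b$ transactions, so double counting gives $|\mathcal C|\le(N/b)(\Delta^{k-1}+1)$.

# Chapter 5. Polynomial Space

RAMBLE stores everything it reaches. To avoid this, we arrange $\mathcal M$ in a forest with few roots and traverse it by reverse search [2].

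## 5.1 The Parent Rule

Put $\rho=\lfloor\delta/2\rfloor$, and write $X_{<x}=\{y\in X:y<x\}$. For $X\in\mathcal M$, call an item $x\notin X$ *due* if

$$d(x\mid X_{<x})\le\rho\qquad\text{and}\qquad s(X_{<x}+x)\ge a.\tag{5.1}$$

Let $\pi=\pi(X)$ be the smallest due item, or $m+1$ if there is none. Let $P=P(X)=X_{<\pi}$. If $\pi\le m$, we try to give $X$ a parent.

- **Up.** If $s(X+\pi)\ge a$, the parent is a closed set $Y$ of largest support with $X\subsetneq Y\subseteq\mathrm{cl}(X+\pi)$.
- **Down.** If $s(X+\pi)<a$, the parent is a closed set $Y$ of smallest support with $P\subseteq Y\subsetneq X$, provided that such a set exists and has $s(Y)<b$.

Ties are broken lexicographically. A set that receives no parent is a *root*.

Under either rule, the parent belongs to $\mathcal B$ and contains $P$, and no closed set lies strictly between it and $X$. By Claim 2.1, the parent and the children of a set $X$ are therefore among the $N+m$ sets $X\cap\tau$ and $\mathrm{cl}(X+x)$. Both can be computed in polynomial time.

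**LEMMA 5.1.** *The parent relation has no cycle.*

*Proof.* Order itemsets lexicographically by their characteristic vectors. Let $Y$ be the parent of $X$, and let $\pi=\pi(X)$.

Suppose $Y\setminus X$ has an item $z\le\pi$, and take the smallest one. Since $Y\supseteq P(X)$, we have $Y_{<z}=X_{<z}$. So no item before $z$ is due at $Y$, and neither is $z$, which belongs to $Y$. Thus $P(Y)$ agrees with $P(X)$ before $z$ and contains $z$. Hence $P(Y)>P(X)$.

If there is no such $z$, then $X$ and $Y$ agree on all items up to and including $\pi$. They then have the same $P$ and the same $\pi$.

It follows that $\pi$ is constant along any cycle. If Up is used at $X$, then $Y+\pi\subseteq\mathrm{cl}(X+\pi)$, so Up is also used at $Y$. A cycle would therefore use only Up or only Down. This is impossible, since Up strictly enlarges a set and Down strictly shrinks it. ∎

## 5.2 Finding the Roots

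**LEMMA 5.2.** *Every root $X$ has a code $(\pi,E)$, where $1\le\pi\le m+1$ and $E\subseteq\mathcal I$ has at most $2k+1$ items. The code can be computed from $X$, and $X$ from the code, in polynomial time.*

*Proof.* Let $\pi=\pi(X)$ and $P=P(X)$. Define $E_1=\{x\in P:d(x\mid P_{<x})>\rho\}$. By greedy deletion in the item order, find a minimal $E_2\subseteq X\setminus P$ with $\mathrm{cl}(P\cup E_2)=X$. Put $E=E_1\cup E_2$. The items of $E_1$ precede $\pi$, and those of $E_2$ follow it.

To decode, scan the items before $\pi$ in order. None of them is due, so such an item belongs to $P$ exactly when it lies in $E$ or satisfies (5.1). This test uses only the part of $P$ already found. Finally, $X=\mathrm{cl}(P\cup E)$.

We now bound $|E|$. If $\pi=m+1$, then $E_2$ is empty. Otherwise $s(X+\pi)<a$, because $X$ is a root. Since $d(\pi\mid X)\le d(\pi\mid P)\le\rho$, we get $s(X)\le a-1+\rho$.

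For $x\in E_2$, the closure of $(P\cup E_2)-x$ is a proper closed subset of $X$ that contains $P$. As Down gave no parent, its support is at least $b$. Therefore

$$d\bigl(x\mid(P\cup E_2)-x\bigr)\ge b-(a-1+\rho)\ge\rho+1.$$

Add the items of $P\cup E_2$ in increasing order. By the definition of $E_1$ and by (2.1), each item of $E$ lowers the support by at least $\rho+1\ge(\delta+1)/2$. The total decrease is at most $N-a<(k+1)(\delta+1)$. Hence $|E|\le2k+1$. ∎

**THEOREM 5.3.** *There is a fixed polynomial $p$ such that range mining can be done in space $p(m,N)$, with total time $(m^{2k}+K)\,p(m,N)$ and delay $m^{2k}p(m,N)$.*

*Proof.* Run through the $O(m^{2k+2})$ possible pairs $(\pi,E)$. Keep a pair if it decodes to a root whose code is that same pair. Each root is found exactly once.

Traverse its tree depth-first, taking children in lexicographic order. No stack is needed, because the parent and the next sibling can be recomputed from the current set. By Lemma 5.1, the trees partition $\mathcal M$.

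As in [16], output sets of even depth on entering them and sets of odd depth on leaving them. Within a tree, only a constant number of edge traversals then separate consecutive outputs. ∎

# Chapter 6. $\epsilon$-Close Solutions from a Sample

We return to the setting of [3], where $N$ is too large for a scan. Fix $0<\theta\le1$ and $0<\epsilon<1$, and let $f(X)=s(X)/N$. The average height of the histogram over the tolerance window is

$$H=\frac1{\epsilon\theta}\int_{(1-\epsilon)\theta}^{\theta}\bigl|M_{\lceil uN\rceil}\bigr|\,du.$$

The algorithm is not told $H$.

## 6.1 The Sampling Procedure

Put $\lambda=\epsilon\theta/5$. Draw a sample $S$ of $n\ge1/\lambda$ transactions uniformly with replacement, and run RAMBLE on $S$ with

$$a=\lceil(\theta-3\lambda)n\rceil,\qquad b=\lceil(\theta-\lambda)n\rceil.$$

The solution consists of all subsets of the listed sets, each with its sample frequency $f^S$. It is represented by the list and the sample. For this run, $k\le n/(b-a+1)\le5/(2\epsilon\theta)$.

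Call $S$ *accurate* if every itemset $X$ satisfies

$$|f^S(X)-f(X)|\le\frac\epsilon5\max(f(X),\theta).$$

By Bernstein's inequality, a given itemset violates this with probability at most $2e^{-n\epsilon^2\theta/75}$. For $h\ge2$, the sample is therefore accurate with probability at least $1-1/h$ once

$$n\ge\frac{75}{\epsilon^2\theta}\bigl((m+1)\ln2+\ln h\bigr).\tag{6.1}$$

An accurate sample has two properties:

$$f(X)\ge\theta\ \Rightarrow\ f^S(X)\ge\theta-\lambda,\qquad\quad f^S(X)\ge\theta-3\lambda\ \Rightarrow\ f(X)\ge\theta-4\lambda.\tag{6.2}$$

By the first, the solution contains every $\theta$-frequent itemset. By the second, each of its members has $f(X)\ge\theta-4\lambda$, which exceeds both $(1-\epsilon)\theta$ and $\theta/5$. Its frequency error is thus at most $\epsilon f(X)$. The solution is $\epsilon$-close.

## 6.2 Running Time

The running time depends on the closed sets of the sample, while $H$ describes the database. To connect them, we use the fact that a set with a very small drop is unlikely to stay closed under sampling. This idea is familiar from work on stable and robust itemsets [8, 20].

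**LEMMA 6.1.** *Let $\mathcal B^S$ be the family $\mathcal B$ of the sample. Then $\mathbf E\bigl[|\mathcal B^S|\cdot\mathbf 1\{S\text{ is accurate}\}\bigr]\le n\epsilon\theta H$.*

*Proof.* Let $\mathcal W=\{X:\theta-4\lambda\le f(X)<\theta\}$. If $S$ is accurate, then $\mathcal B^S\subseteq\mathcal W$ by (6.2).

For $X\in\mathcal W$, let $g(X)$ be the minimum of $\lambda$ and all the numbers $f(X)-f(X+x)$ with $x\notin X$. We claim that $X$ is closed in $S$ with probability at most $n\,g(X)$. If $g(X)=\lambda$, this holds because $n\lambda\ge1$. Otherwise let $x$ attain the minimum. For $X$ to be closed in $S$, some sampled transaction must contain $X$ but not $x$. Each draw does so with probability $g(X)$, and the claim follows from the union bound.

In the database, $X$ is maximal frequent at every frequency threshold in $(f(X)-g(X),f(X)]$. This interval lies inside the tolerance window. Hence

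$$\sum_{X\in\mathcal W}g(X)\le\int_{(1-\epsilon)\theta}^{\theta}\bigl|M_{\lceil uN\rceil}\bigr|\,du=\epsilon\theta H.$$

Summing the probability bounds over $\mathcal W$ proves the lemma. ∎

Conditioning on an event of probability at least $1/2$ at most doubles this bound. Applying Corollary 4.5 to the sample gives the following.

**THEOREM 6.2.** *Let $n\ge5/(\epsilon\theta)$ be any size at which the sample is accurate with probability at least $1/2$; for example, any size satisfying (6.1). Conditioned on the sample being accurate, the procedure returns a representation of an $\epsilon$-close solution, and its expected running time is*

$$O\left(m^2n^4H+m^{k+1}n^2\right),\qquad\text{where }k\le\frac5{2\epsilon\theta}.$$

The bound does not depend on $N$, on the size of the negative border, or on the histogram outside the tolerance window.

# Chapter 7. Conclusions

Maximal frequent itemset mining has no output-polynomial algorithm at a single threshold unless P = NP. Over any fixed range of thresholds, it can be done exactly with polynomial delay, and even in polynomial space. When $\kappa\ge2$, the preprocessing exponent of RAMBLE is optimal under SETH. For fixed support and tolerance, the histogram proposed in [3] as a guide to sample size bounds the expected time of sampled mining.

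The results have limits. The exponent is large for narrow ranges, including ranges at low support, and Theorem 3.2 shows that under SETH this cannot be avoided in the worst case. The output for a range can also be much larger than the output at one of its thresholds. Finally, no experiments are reported here. On real data the preprocessing cost is governed by the actual number of frequent $\delta$-free sets, and how RAMBLE compares with existing miners remains to be measured.
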